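# Regret of Informed Posterior Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the following question: why do demonstrations from an imperfect expert make the regret of posterior sampling exponentially small? Hao, Jain, Tang and Wen proved such a bound for the informed PSRL (iPSRL) algorithm. We give a short, self-contained proof that needs no estimator of the optimal policy, no monotonicity lemma and no confidence sets. It applies one inequality for two exchangeable draws, once to the online transitions and once to the expert's actions. The resulting bound has explicit constants and a better exponent, and it holds under a weaker condition on the expert.

## 1 Introduction

A reinforcement learning (RL) agent seldom has to start from nothing. Records of a competent but fallible operator are often available, and a Bayesian agent can condition on them before it begins to explore. Hao et al. (2023) studied posterior sampling started in this way. Their main theorem bounds its Bayesian regret over $T$ episodes by $O(\sqrt{\varepsilon_L H^4S^2AT}\,(1+\log T))$. Here $H$ is the horizon, $S$ and $A$ count states and actions, and $\varepsilon_L$ decays exponentially in the number $L$ of demonstrations.

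Their proof has four parts. It constructs a thresholded estimator of the optimal policy and bounds three ways in which it can fail. It transfers this bound to the first posterior sample. It then reaches later samples through a monotonicity lemma. Finally, it controls the online error with a Bellman decomposition and $L_1$ confidence sets.

In this paper, we compare the true and sampled models directly. If their policies conflict, then at the earliest conflict the same demonstrations vote on both policies, and no demonstration can support both. One exponential moment turns this into a bound that is valid in every episode, which replaces the first three parts. A second exponential moment replaces the confidence sets. The only concentration result we quote is Hoeffding's inequality for coin tosses.

**Related Work.** The closest work is Hao et al. (2023). We keep their reduction of regret to a symmetric mismatch event, followed by Cauchy–Schwarz and a harmonic sum over visits. Our votes are a variant of their majority counts. Tang et al. (2023) treat average-reward MDPs, again through an estimator of the optimal policy. Goo and Hong (2026) obtain the minimax leading regret rate of PSRL for arbitrary priors, using confidence sets and a variance argument. Their leading term is sharper in $S$ and $H$ than the bound above, but it does not decrease with $L$.

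The remaining tools are standard. Transferring estimates from the true model to a posterior sample underlies the analyses of Osband et al. (2013) and Russo and Van Roy (2014). Our coupling step is the simulation lemma (Kearns and Singh, 2002). Bounding an exponential moment by counting empirical distributions is the method of types (Csiszár, 1998); see Agrawal (2019) for refined bounds of this kind.

## 2 Preliminaries

**Episodic Reinforcement Learning.** We work in the tabular setting in which Hao et al. prove their theorem. There are $S$ states, $A\ge2$ actions, decision periods $h=0,\dots,H-1$, and a known initial distribution $\nu$. The rewards $r_h(s,a)$ and the terminal reward $r_H(s)$ are known and lie in $[0,1]$. A model $\theta\in\Theta$ specifies a next-state distribution $P_x^\theta$ for each triple $x=(h,s,a)$. The true model $\theta^*$ is drawn from an arbitrary prior on $\Theta$.

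Let $J_\pi^\theta$ be the expected total reward of a policy $\pi$ in model $\theta$, and let $Q_h(s,a;\theta)$ be the optimal state-action value. Fix any measurable rule that assigns to each $\theta$ a deterministic Markov policy $\pi^\theta$ maximizing $J_\pi^\theta$. Let $p_h(s;\theta)$ be the probability that $\pi^\theta$, run in $\theta$, is in state $s$ at period $h$.

We call a pair $(h,s)$ with $h<H$ *reachable in $\theta$* if $p_h(s;\theta)>0$. At such a pair, optimality forces $\pi_h^\theta(s)$ to maximize $Q_h(s,\cdot\,;\theta)$. At other pairs the policy is unrestricted.

**Offline Datasets and the Expert.** Given $\theta^*$, the offline dataset $\mathcal D_0$ consists of $L$ independent episodes, called *demonstrations*. In state $s$ at period $h$, the expert takes action $a$ with probability proportional to $\exp(\beta Q_h(s,a;\theta^*))$. We write $\mathcal D_t$ for $\mathcal D_0$ together with the first $t$ online episodes.

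**The Notion of Regret.** Put $\pi^*=\pi^{\theta^*}$. An agent that plays $\tilde\pi^t$ in episode $t$ has Bayesian regret
$$
\mathfrak{BR}_T=\sum_{t=1}^T\mathbb E\big[J^{\theta^*}_{\pi^*}-J^{\theta^*}_{\tilde\pi^t}\big].
$$

## 3 The Informed PSRL Algorithm

In episode $t$, iPSRL draws $\tilde\theta_t$ from the posterior of $\theta^*$ given $\mathcal D_{t-1}$ and plays $\tilde\pi^t=\pi^{\tilde\theta_t}$. The posterior accounts for the expert's actions as well as for the observed transitions.

Given $\mathcal D_{t-1}$, the models $\theta^*$ and $\tilde\theta_t$ are i.i.d., and hence exchangeable. Let $U(\theta)\ge0$ be any function of $\theta$ and $\mathcal D_{t-1}$. Since $\sqrt{uv}\le(u+v)/2$,
$$
\boxed{\ \mathbb E\sqrt{U(\theta^*)\,U(\tilde\theta_t)}\ \le\ \mathbb E\,U(\theta^*).\ }\tag{1}
$$
Each of the two lemmas below comes from a choice of $U$.

### 3.1 Prior-dependent Regret Bound

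A *conflict* in episode $t$ is a pair $(h,s)$ that is reachable in at least one of $\theta^*$ and $\tilde\theta_t$, and at which $\pi_h^*(s)\ne\tilde\pi_h^t(s)$. Let $B_t$ be the event that a conflict exists. This event is symmetric in the two models.

**Lemma 3.1.** *If $\Pr(B_t)\le\varepsilon$ for all $t\le T$, then iPSRL satisfies*
$$
\mathfrak{BR}_T\le2\sqrt{\varepsilon H^4S^2AT}\,(1+\log T).
$$

Appendix A gives the proof. To bound $\Pr(B_t)$, we use the two assumptions of Hao et al.

**Assumption 3.2.** For some $\Delta>0$ and all $\theta\in\Theta$, $h<H$ and $s$, one action has a value $Q_h(s,\cdot\,;\theta)$ at least $\Delta$ above that of every other action.

**Assumption 3.3.** For some $\underline p>0$ and all $\theta\in\Theta$, every pair reachable in $\theta$ has $p_h(s;\theta)\ge\underline p$.

**Lemma 3.4.** *Suppose Assumptions 3.2 and 3.3 hold, and*
$$
\beta\ge\beta_0:=\Delta^{-1}\log\big(3(A-1)\max\{H-1,1\}\big).
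$$
*Then $\Pr(B_t)\le SH\exp(-L\underline p/24)$ for every $t\ge1$.*

Appendix B gives the proof, which is the voting argument described in the introduction. The two lemmas yield the main result.

**Theorem 3.5.** *Suppose Assumptions 3.2 and 3.3 hold and $\beta\ge\beta_0$. For all $L\ge0$ and $T\ge1$, iPSRL satisfies*
$$
\mathfrak{BR}_T\le2\sqrt{\delta_LH^4S^2AT}\,(1+\log T),
\qquad
\delta_L:=\min\big\{1,\ SH e^{-L\underline p/24}\big\}.
$$
*In particular, the bound holds with $\delta_L$ replaced by*
$$
\varepsilon_L=\min\Big\{1,\ 2SH\big[e^{-L\underline p^2/18}+e^{-L\underline p/36}\big]\Big\},
$$
*which is the main theorem of Hao et al. (2023).*

*Proof.* By Lemma 3.4, we may take $\varepsilon=\delta_L$ in Lemma 3.1. Moreover, $\delta_L\le\varepsilon_L$, and $\beta_0$ does not depend on $L$. ∎

**Remark 3.6.** (a) The original proof requires $\beta\ge\Delta^{-1}\log(3(A-1)(H-1)/\underline p)$. For $H\ge2$, our threshold is smaller by $\Delta^{-1}\log(1/\underline p)$. Our exponent is also linear in $\underline p$ rather than quadratic.

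(b) Hao et al. suggest that the dependence on $H$ might be improved. Running the same argument with the Hellinger metric gives
$$
\mathfrak{BR}_T\le6\sqrt{\delta_LH^3S^2AT}\,(1+\log T).
$$
This is proved in Appendix C, which Theorem 3.5 does not use.

## 4 Conclusions

We have derived the regret bound for iPSRL from exchangeability and two exponential moments. The argument covers any prior satisfying the two assumptions, and any choice of actions at unreachable states. A natural next question is whether the factor $\sqrt{\delta_L}$ can be combined with the minimax dependence on $S$ obtained by Goo and Hong (2026).

## A Proof of Lemma 3.1

Let $d$ be total variation distance, and put $d_t(x)=d(P_x^{\theta^*},P_x^{\tilde\theta_t})$. Write $x_h^t$ for the triple visited at period $h$ of online episode $t$.

**From regret to distances.** Outside $B_t$, the policies $\pi^*$ and $\tilde\pi^t$ agree at all pairs reachable in $\theta^*$, so they have the same value in $\theta^*$. Since $B_t$ is symmetric, exchangeability gives $\mathbb E[\mathbf 1_{B_t}J_{\pi^*}^{\theta^*}]=\mathbb E[\mathbf 1_{B_t}J_{\tilde\pi^t}^{\tilde\theta_t}]$. Hence
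$$
\mathfrak{BR}_T=\sum_{t=1}^T\mathbb E[\mathbf 1_{B_t}Z_t],
\qquad Z_t:=J_{\tilde\pi^t}^{\tilde\theta_t}-J_{\tilde\pi^t}^{\theta^*}.\tag{2}
$$

Run $\tilde\pi^t$ in both models from the same initial state, coupling the transitions maximally until the runs separate. At a shared triple $x$ they separate with probability $d_t(x)$, and their total rewards then differ by at most $H$. Thus $Z_t\le H\,\mathbb E[\sum_h d_t(x_h^t)\mid\theta^*,\tilde\theta_t]$. By Cauchy–Schwarz,
$$
\mathfrak{BR}_T\le H\,\mathbb E\sum_{t,h}\mathbf 1_{B_t}d_t(x_h^t)\le H\sqrt{\varepsilon HT\,\Gamma},
\qquad \Gamma:=\mathbb E\sum_{t,h}d_t(x_h^t)^2.\tag{3}
$$

**An exponential moment.** Fix a triple $x$ and an episode $t\le T$. Let $N_t$ count the online visits to $x$ before episode $t$, and let $\hat P_t$ be the empirical distribution of the next states seen at those visits. Define
$$
U(\theta)=\exp\big(2N_t\,d(\hat P_t,P_x^\theta)^2\big),
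$$
with $U=1$ if $N_t=0$.

Condition on $\theta^*$, and generate the successive online transitions from $x$ by reading an i.i.d. sequence with law $p=P_x^{\theta^*}$. For fixed $n\ge1$ and a fixed distribution $q$,
$$
\Pr(\text{the first $n$ terms have empirical distribution }q)\le e^{-2n\,d(q,p)^2}.\tag{4}
$$
Indeed, on this event the frequency of the fixed set $\{s:q(s)>p(s)\}$ exceeds its probability by $d(q,p)$. By Hoeffding (1963), an excess of at least $u\ge0$ in $n$ i.i.d. trials has probability at most $e^{-2nu^2}$.

By (4), each possible value of $(N_t,\hat P_t)$ contributes at most $1$ to $\mathbb E[U(\theta^*)\mid\theta^*]$. The same is trivially true of the case $N_t=0$. These values are determined by $S$ counts in $\{0,\dots,T-1\}$, so $\mathbb E\,U(\theta^*)\le T^S$. The triangle inequality gives
$$
\tfrac12d_t(x)^2\le d(\hat P_t,P_x^{\theta^*})^2+d(\hat P_t,P_x^{\tilde\theta_t})^2,
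$$
so (1) yields $\mathbb E\exp(N_td_t(x)^2/2)\le T^S$.

**Summing over visits.** Let $W=\max_{t\le T}N_td_t(x)^2$. Bounding a maximum by a sum gives $\mathbb E\,e^{W/2}\le T^{S+1}$. By Jensen's inequality,
$$
\mathbb EW\le2(S+1)\log T\le4S\log T.
$$

The triple $x$ is visited at most once per episode. Its first visit contributes at most $1$ to the sum defining $\Gamma$, and its $(n+1)$st contributes at most $W/n$. Its total contribution is therefore at most $1+W(1+\log T)$. Summing over the $HSA$ triples,
$$
\Gamma\le HSA\big[1+4S(\log T)(1+\log T)\big]\le4HS^2A(1+\log T)^2.\tag{5}
$$
Substituting (5) into (3) proves the lemma. ∎

## B Proof of Lemma 3.4

Put $\kappa=(A-1)e^{-\beta\Delta}$. By Assumption 3.2, at every pair the expert takes the best action with probability at least $\gamma:=1/(1+\kappa)$. Since $\beta\ge\beta_0$, we have $\gamma\ge3/4$, and $\gamma^h\ge1-h\kappa\ge2/3$ for all $h<H$.

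A demonstration *votes on $\theta$ at $(h,s)$* if it follows $\pi^\theta$ before period $h$ and is in state $s$ at period $h$. Its vote is $+1$ if it then takes the action $\pi_h^\theta(s)$, and $-1$ otherwise. A demonstration that does not vote counts as $0$. Let $M_{h,s}(\theta)$ be the sum of the votes, and define
$$
U_{h,s}(\theta)=2^{-M_{h,s}(\theta)}\exp\big(Lp_h(s;\theta)/12\big).
$$

**An exponential moment.** Condition on $\theta^*=\theta$, and let $v$ be the probability that a given demonstration votes on $\theta$ at $(h,s)$. Consider a path that follows $\pi^\theta$ to $(h,s)$. Its probability under the expert is its probability under $\pi^\theta$ times $h$ factors in $[\gamma,1]$. Summing over paths gives
$$
\tfrac23p_h(s;\theta)\le v\le p_h(s;\theta).
$$
If $v>0$, the pair is reachable, so $\pi_h^\theta(s)$ is the best action and a cast vote is $+1$ with probability at least $3/4$. The demonstrations are conditionally independent, so
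$$
\mathbb E\big[2^{-M_{h,s}(\theta)}\,\big|\,\theta^*=\theta\big]
\le\Big(1-v+v\big(\tfrac34\cdot\tfrac12+\tfrac14\cdot2\big)\Big)^L
=\Big(1-\frac v8\Big)^L\le e^{-Lp_h(s;\theta)/12}.
$$
Therefore $\mathbb E\,U_{h,s}(\theta^*)\le1$.

**The earliest conflict.** Almost surely, every initial state and transition in $\mathcal D_0$ has positive probability under $\theta^*$. By exchangeability, the same holds under $\tilde\theta_t$.

On $B_t$, choose a conflict $(h,s)$ with $h$ minimal. Consider a demonstration that follows one of $\pi^*,\tilde\pi^t$ before period $h$. Up to that period, it visits only pairs reachable in the corresponding model. There is no earlier conflict, so it also follows the other policy before period $h$.

Thus the same demonstrations vote on both models at $(h,s)$. None votes $+1$ on both, because the policies differ there. Together with Assumption 3.3, this gives
$$
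M_{h,s}(\theta^*)+M_{h,s}(\tilde\theta_t)\le0,
\qquad
p_h(s;\theta^*)+p_h(s;\tilde\theta_t)\ge\underline p.
$$
So on $B_t$, some pair satisfies $U_{h,s}(\theta^*)U_{h,s}(\tilde\theta_t)\ge e^{L\underline p/12}$. Applying (1) to each of the $SH$ pairs,
$$
e^{L\underline p/24}\Pr(B_t)\le\sum_{h,s}\mathbb E\sqrt{U_{h,s}(\theta^*)\,U_{h,s}(\tilde\theta_t)}\le SH.
$$
This proves the lemma. ∎

## C Proof of Remark 3.6(b)

In Appendix A, let $d$ now be the Hellinger metric, given by $d(p,q)^2=1-\sum_s\sqrt{p(s)q(s)}$. Define $d_t$ and $\Gamma$ accordingly.

The proof of (5) used only that $d$ is a metric bounded by $1$ which satisfies (4). To check (4), compare the probability of each sequence with empirical distribution $q$ under $p$ and under $q$. The event in (4) then has probability at most
$$
\prod_{s:\,q(s)>0}\Big(\frac{p(s)}{q(s)}\Big)^{nq(s)}
\le\Big(\sum_s\sqrt{p(s)q(s)}\Big)^{2n}\le e^{-2n\,d(p,q)^2},
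$$
where the first step is the weighted AM–GM inequality. So (5) still holds.

We replace the coupling by a form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024, Lemma D.2), which we prove directly. Condition on $\theta^*$ and $\tilde\theta_t$. Along episode $t$, with states $s_h^t$, put
$$
\xi_h=\sqrt{P_{x_h^t}^{\tilde\theta_t}(s_{h+1}^t)\big/P_{x_h^t}^{\theta^*}(s_{h+1}^t)},
\qquad R_h=\prod_{j<h}\xi_j.
$$
Let $\mathbb E_h$ denote expectation given also the episode up to $x_h^t$. Then $\mathbb E_h\xi_h=1-d_t(x_h^t)^2$ and $\mathbb E_h\xi_h^2\le1$. With $u=\min\{R_h,1\}$,
$$
\mathbb E_h(1-R_{h+1})_+^2\le\mathbb E_h(1-u\xi_h)^2\le(1-R_h)_+^2+2d_t(x_h^t)^2.
$$
Since $R_0=1$, summing gives $\mathbb E(1-R_H)_+^2\le2\,\mathbb E\sum_hd_t(x_h^t)^2$.

The total variation distance between the trajectory laws of $\tilde\pi^t$ in the two models is $\mathbb E(1-R_H^2)_+\le2\,\mathbb E(1-R_H)_+$. The first reward has the same law in both models, and the others sum to a number in $[0,H]$. Hence $|Z_t|$ is at most $H$ times this distance.

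Squaring, applying Jensen's inequality and removing the conditioning, we get $\sum_t\mathbb EZ_t^2\le8H^2\Gamma$. By (2), Cauchy–Schwarz, Lemma 3.4 and (5),
$$
\mathfrak{BR}_T\le\sqrt{\delta_LT\cdot8H^2\Gamma}\le6\sqrt{\delta_LH^3S^2AT}\,(1+\log T).
$$
This proves the remark. ∎
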